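# Random coding is optimal up to an exponentially small relative error just below the critical rate of a regular positive channel

Claude

*Autonomous unpublished manuscript*

## Abstract

*Consider a discrete memoryless channel with positive transition probabilities. Call it regular if its sphere-packing exponent has derivative −1, and so no corner, at the critical rate. For a regular channel we determine the least error probability of a code with $M$ words on an interval of rates immediately below the critical rate. It equals $M$ times the least average pairwise error probability of a prior, up to a relative error that is exponentially small in the block length. For constant composition codes the corresponding statement needs no regularity. Positivity cannot simply be dropped. For the $r$-ary erasure channel, with $r$ a prime power and $M$ a power of $r$, the optimum on such an interval is $2/r$ times this expression. The length of the interval is not estimated.*

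## I. Introduction

How much better than a random code can the best code be? Elkayam and Feder [1], [2] compared the two through the pairwise error probability with randomized ties. Their achievable bound exceeds their converse by the factor $1/(1+E_r'(R))$, where $E_r$ is the random coding exponent. This factor is unbounded in the straight line regime, where the slope tends to $-1$. The loss is inherent in their converse, which equals the meta-converse [3], [4] and has the sphere-packing exponent.

Much less is known in this regime than above the critical rate. Above it the exponent is classical [5], [6], and for symmetric channels the order of the prefactor is known [7]. Below it the *average* code is well understood [8], [9], but the converses concern exponents only. Barg and McGregor [10] and Burnashev [11] showed that the random coding exponent of binary symmetric channels stays tight on an interval below the critical rate. Bounds for general channels appear in [12]. All these results leave an undetermined factor of at least $e^{o(n)}$.

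This paper determines the error probability itself. Let $\varepsilon^*(n,M)$ be the least average error probability of a code with $M$ words of length $n$. Let $p_n^*$ be the mean of the pairwise error probability of [1], minimized over the prior. For a regular positive channel, at each rate in an interval immediately below the critical rate, we prove that for some $\lambda>0$

$$\varepsilon^*(n,M)=\big(1+O(e^{-\lambda n})\big)\,M\,p_n^* .\tag{1}$$

No symmetry, nonlattice condition or uniqueness of the optimal input is assumed. Thus optimal and random codes share the exponent, the prefactor, the constant and every polynomially small correction. For $r$-ary erasure channels we prove the same converse with an extra factor $2/r$. Linear codes attain it when $r$ is a prime power and $M$ is a power of $r$.

The proof borrows several ideas. Restricting attention to the codewords near an auxiliary word goes back to the Elias bound. Removing diagonal terms with a low degree positive definite kernel is the idea behind the linear programming bounds [13]. The closest result in spirit is that of Cohn and de Courcy-Ireland [14], who showed that random lattices asymptotically minimize certain Gaussian energies. We also use a Ramsey argument of the kind due to Komlós [15] and applied to zero-rate codes in [16], and a conformal map familiar from Barvinok's interpolation method [17].

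Section II gives the background. Section III analyzes the decoder conditionally on a partly erased output. Section IV proves the converse, and Section V derives (1) and its variants. Section VI lists what remains open. The longer proofs are in the appendix.

## II. Notation and Background

### A. Notation

$W$ is a memoryless channel between finite alphabets $\mathcal X$ and $\mathcal Y$. It is **positive** if all $W(y|a)>0$. Bold letters denote words of length $n$, and single-letter functions are extended to words by taking products. Logarithms are natural, $\mathrm j=\sqrt{-1}$, and distances between distributions are in $\ell_1$.

"At rate $R$" means that $M=M_n$ satisfies $\frac1n\log M_n\to R$. We write $a_n\simeq b_n$ if $a_n/b_n=1+O(e^{-\lambda n})$ for some $\lambda>0$.

### B. Random Coding

A code $\mathcal C=(\mathbf x_1,\dots,\mathbf x_M)$ may contain repeated words. Its maximum likelihood error probability satisfies

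$$M\varepsilon(\mathcal C)=\sum_{\mathbf y}\Big(\sum_m W(\mathbf y|\mathbf x_m)-\max_m W(\mathbf y|\mathbf x_m)\Big).\tag{2}$$

For each $\mathbf y$, the summand is at least the sum of the corresponding summands of any disjoint subcodes. A lower bound on $\varepsilon(\mathcal C)$ holds for every decoding metric.

For a prior $Q$ on $\mathcal X^n$, the mean of the matched pairwise error probability of [1] is

$$p(Q)=\frac12\sum_{\mathbf x,\mathbf x'}Q(\mathbf x)Q(\mathbf x')\sum_{\mathbf y}\min\{W(\mathbf y|\mathbf x),W(\mathbf y|\mathbf x')\},\qquad p_n^*=\min_Q p(Q).\tag{3}$$

For pairwise independent codewords with law $Q$, the union bound gives

$$\mathbb E\,\varepsilon(\mathcal C)\le (M-1)\,p(Q).\tag{4}$$

Let $\pi$ be the Cauchy law with characteristic function $e^{-|v|/2}$. For $\alpha,\alpha'\ge0$,

$$\min\{\alpha,\alpha'\}=\int \alpha^{1/2+\mathrm j\xi}\,\overline{\alpha'^{\,1/2+\mathrm j\xi}}\;\pi(d\xi).\tag{5}$$

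In particular, $p$ is a convex quadratic form.

### C. Sphere packing and the critical rate

Let $P$ be an input distribution under which every output has positive probability. For an output distribution $q$, put $\beta(a)=\sum_y\sqrt{W(y|a)q(y)}$. Define

$$R_0(P)=\min_V\{D(V\|W|P)+I(P,V)\}=\min_q\Big\{-2\sum_aP(a)\log\beta(a)\Big\}.\tag{6}$$

The second form follows from $I(P,V)=\min_qD(V\|q|P)$. Its objective is strictly convex and has infinite slope at the boundary. The minimizer $q_P$ is therefore unique, positive and continuous in $P$. With $q=q_P$, the minimizing channel satisfies

$$V_P(y|a)=\sqrt{W(y|a)q(y)}/\beta(a),\qquad PV_P=q.\tag{7}$$

Set $R_{cr}(P)=I(P,V_P)$. We call input distributions **equivalent** if they have the same $q_P$, $R_0(P)$ and $R_{cr}(P)$.

For positive $W$, let

$$E_{sp}(R,P)=\min\{D(V\|W|P):I(P,V)\le R\},\qquad E_{sp}(R)=\max_PE_{sp}(R,P).$$

The function $E_{sp}(R,P)$ is convex in $R$ and jointly continuous for $R>0$. By (6),

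$$E_{sp}(R,P)+R\ge R_0(P),\quad\text{with equality exactly when }R=R_{cr}(P).\tag{8}$$

We use the sphere-packing bound [18, Ch. 10] in the following form. Codes of constant composition $P_n\to P$ at rate $R>0$ have $\varepsilon\ge\exp\{-nE_{sp}(R,P)-o(n)\}$.

**Definition 1.** A positive channel is **regular** if $E_{sp}$ is differentiable, with derivative $-1$, at some rate $R_{cr}>0$.

This rate is the usual critical rate. Every positive symmetric channel of nonzero capacity is regular, because its Gallager function is strictly concave [6, Sec. 5.6].

## III. Analysis of the decoder given a partly erased output

In this section and the next we treat two cases together.

- **Positive case.** $W$ is positive, $\mu=2$, $y_0$ is any output, and $\mathcal K$ is a compact set of input distributions with $I(P,W)>0$.
- **Erasure case.** $W$ is the $r$-ary erasure channel with erasure probability in $(0,1)$, $\mu=r$, $y_0$ is the erasure symbol, and $\mathcal K$ contains only the uniform distribution.

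The constants in $O(\cdot)$ and the positive constants $c,c_1,c_2$ depend only on $W$ and $\mathcal K$. The value of $c$ may change between occurrences. Three parameters $s,t,\eta>0$ are chosen **in this order**, each sufficiently small in terms of the earlier ones. Then $n$ is taken sufficiently large.

### A. The setting

For $P\in\mathcal K$, $q=q_P$, $V=V_P$ and $y\ne y_0$, define

$$\omega(y)=\frac{q(y)}{q(y_0)},\quad L_a(y)=\sqrt{\frac{W(y|a)}{W(y_0|a)\,\omega(y)}},\quad u_a=L_a-1,\quad h_a=L_a\log L_a .$$

The values of $\omega$ and the nonzero values of $L_a$ are bounded above and away from zero. By (7),

$$V(y_0|a)\,\omega(y)L_a(y)=V(y|a),\qquad \sum_aP(a)V(y_0|a)\,u_a(y)=0.\tag{9}$$

Write $[f]_P=\sum_aP(a)V(y_0|a)\sum_{y\neq y_0}\omega(y)f_a(y)$. The quantities $[u^2]_P$ and $[h]_P=[h-u]_P$ are nonnegative. They vanish only if $W(\cdot|a)=q$ on the support of $P$, which is excluded. Fix $\kappa>0$ such that both are at least $2\kappa$ on $\mathcal K$.

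Now fix a nonempty set $\mathcal P\subseteq\mathcal K$ of equivalent distributions. With $P\in\mathcal P$, put

$$R=R_{cr}(P)-\kappa t,\qquad k=tn,\qquad \bar S=e^{n(R-R_0(P)/2)}.$$

A code is **admissible** if $|\frac1n\log M-R|\le\eta$ and the composition of each word is within $\eta$ of a member of $\mathcal P$. Let $Q_{\mathcal C}$ be the law of a uniformly chosen codeword after a uniformly random permutation of its coordinates.

Let $\mathbf Y$ be i.i.d. with law $q$, and put $\Lambda_{\mathbf x}(\mathbf y)=W(\mathbf y|\mathbf x)/q(\mathbf y)$. Form $\mathbf Z$ by replacing each letter of $\mathbf Y$ by $y_0$, independently with probability $t$. Let $V_t$ be $V$ followed by this operation. We write $\mathbb E_{\mathbf z}$ for expectation given $\mathbf Z=\mathbf z$.

Fix $\mathbf z$ and let $J=\{i:z_i=y_0\}$. For a function $f(i,y)$ of $i\in J$ and $y\ne y_0$, define

$$[f]=\frac1n\sum_{i\in J}\sum_{y\ne y_0}\omega(y)f(i,y),\qquad \Pi(f)=\prod_{i\in J:\,Y_i\ne y_0}f(i,Y_i).$$

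Given $\mathbf z$, the letters $Y_i$ with $i\in J$ are independent. Each equals $y\ne y_0$ with probability $t\omega(y)+O(t^2)$. Hence, for complex $f=O(1)$,

$$|\mathbb E_{\mathbf z}\Pi(f)|=\exp\{k\,(\operatorname{Re}[f-1]+O(t))\}.\tag{10}$$

A word $\mathbf x$ defines the function $L(i,y)=L_{x_i}(y)$, and likewise $u$ and $h$. Its **weight** is $w=\sqrt{\Lambda_{\mathbf x}(\mathbf z)}$, so that $\sqrt{\Lambda_{\mathbf x}(\mathbf Y)}=w\,\Pi(L)$. We use primes or message subscripts to distinguish the objects belonging to different words.

Nonzero values of $\Lambda$ have $|\log\Lambda|=O(n)$. So $\operatorname{Re}\Lambda^{1/2+\mathrm j\xi}\ge\frac12\sqrt\Lambda$ for $|\xi|\le c/n$. By (5), for all coefficients $\alpha_{\mathbf x}\ge0$ and at every output,

$$\frac cn\Big(\sum_{\mathbf x}\alpha_{\mathbf x}\sqrt{\Lambda_{\mathbf x}}\Big)^2\le\sum_{\mathbf x,\mathbf x'}\alpha_{\mathbf x}\alpha_{\mathbf x'}\min\{\Lambda_{\mathbf x},\Lambda_{\mathbf x'}\}\le\Big(\sum_{\mathbf x}\alpha_{\mathbf x}\sqrt{\Lambda_{\mathbf x}}\Big)^2.\tag{11}$$

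Call $\mathbf x$ **typical** for $\mathbf z$ if $W(\mathbf z|\mathbf x)>0$ and their joint type is within $t^2$ of $P\times V_t$ for some $P\in\mathcal P$.

**Lemma 1.**

(a) A typical word has $[u]=O(t)$, $[u^2]\ge\kappa$, $\mathbb E_{\mathbf z}\sqrt\Lambda=we^{O(tk)}$, and

$$w=\bar S\exp\{k(\kappa-[h]+O(t))\}\le\bar Se^{-3\kappa k/4}.\tag{12}$$

(b) For an admissible code, let $H=M\sum_{\mathbf x}Q_{\mathcal C}(\mathbf x)\sqrt{\Lambda_{\mathbf x}}$. Then $\mathbb EH$, $\max_{\mathbf y}H(\mathbf y)$ and $M\sqrt{p(Q_{\mathcal C})}$ all equal $\bar Se^{O(\eta n)}$.

*Proof.* (a) We have $[f]=[f]_P+O(t)$ for $f=u,u^2,h$. With (9) and (10), this gives the first three claims.

Under $P\times V$, the mean of $\frac12\log(W/q)$ is $R_{cr}(P)-R_0(P)/2$. By (9), passing from $V$ to $V_t$ lowers this mean by $t[h]_P$. This proves (12).

(b) We have $\sqrt{\Lambda_{\mathbf x}(\mathbf y)}=\beta(\mathbf x)V(\mathbf y|\mathbf x)/q(\mathbf y)$ and $M\beta(\mathbf x_m)=\bar Se^{O(\eta n)}$. This evaluates $\mathbb EH$.

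The uniform law on the type class of a composition $P'$ is at most $(n+1)^{|\mathcal X|}$ times the i.i.d. law. For the compositions in the code, $P'V=(1+O(\eta))q$. This bounds $\max H$. The last claim follows from (11). ∎

For a set $\mathcal B$ of pairs $(m,\mathbf z)$, define

$$\operatorname{mass}(\mathcal B)=\mathbb E\sum_m\sqrt{\Lambda_m(\mathbf Y)}\,\mathbb 1\{(m,\mathbf Z)\in\mathcal B\}=\sum_{(m,\mathbf z)\in\mathcal B}\beta(\mathbf x_m)V_t(\mathbf z|\mathbf x_m).\tag{13}$$

A typical pair contributes $\Pr\{\mathbf Z=\mathbf z\}\,w_me^{O(tk)}$ to the mass.

### B. Close pairs

Write $\|f\|=[f^2]^{1/2}$ for real $f$. Let $B\ge1$ be a constant bounding the norms of $L$, $u$, $h$, $uu'$ and $\sqrt{LL'}$ for all words. Set $\gamma=s^2/(2B^2)$. Two words typical for $\mathbf z$ are **close** if

$$[uu']-\big|[hL'-Lh']\big|\ge\gamma.\tag{14}$$

A single close partner already causes many errors.

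**Lemma 2.** Let $\mathcal B_1$ be the set of $(m,\mathbf z)$ for which $\mathbf x_m$ is close to some $\mathbf x_{m'}$ with $m'\ne m$. Then

$$M\varepsilon(\mathcal C)\ge\bar S\,e^{c\gamma^2n}\operatorname{mass}(\mathcal B_1).$$

*Proof.* We keep $\mathcal B_1$ fixed and erase with a larger probability $T$, marked by a superscript. Choose a close partner $m'$ for each $(m,\mathbf z)\in\mathcal B_1$. For any choice of partners,

$$\sum_m\min\{\Lambda_m,\Lambda_{m'}\}\le2\Big(\sum_m\Lambda_m-\max_m\Lambda_m\Big).$$

So (2) gives

$$M\varepsilon(\mathcal C)\ge\frac12\sum_{(m,\mathbf z)\in\mathcal B_1}{\Pr}^T\{\mathbf Z=\mathbf z\}\;\mathbb E^T_{\mathbf z}\min\{\Lambda_m,\Lambda_{m'}\}.$$

Write $\min\{\Lambda,\Lambda'\}=\sqrt{\Lambda\Lambda'}\,e^{-|X|}$, where $X=\frac12\log(\Lambda/\Lambda')$. By (10),

$$\mathbb E^T_{\mathbf z}\sqrt{\Lambda\Lambda'}=ww'\exp\{nT([uu']+O(t+T))\}.$$

Under the law tilted by $\sqrt{\Lambda\Lambda'}$, the coordinates remain independent. The variable $X$ then has variance $O(n)$ and mean

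$$\log(w/w')+nT([hL'-Lh']+O(T)).$$

By (12), both weights are $\bar Se^{O(tn)}$. Jensen's inequality and (14) now give

$$\mathbb E^T_{\mathbf z}\min\{\Lambda,\Lambda'\}\ge w\bar S\exp\{n(\gamma T-O(T^2+t))\}.$$

The type of $\mathbf z$ is within $O(t)$ of $q$. Hence ${\Pr}^T\{\mathbf Z=\mathbf z\}\ge\Pr\{\mathbf Z=\mathbf z\}e^{-O(T^2+t)n}$. Take $T$ to be a small constant multiple of $\gamma$, and recall that $t$ is small in terms of $\gamma$. ∎

A **list** for $\mathbf z$ is a set of messages whose words are typical for $\mathbf z$, no two of them close.

**Lemma 3.** There is an integer $N$, depending only on $s$, $W$ and $\mathcal K$, such that every list has the following properties.

(a) Distinct members satisfy $\|L-L'\|\ge c$.

(b) For each real $v$ with $\|v\|\le B$, at most $N$ members satisfy $|[u_mv]|>s$.

The proof is in the appendix.

### C. The error caused by a list

Call two typical words **orthogonal** if $|[uu']|\le s$. By Lemma 3, a member of a list is orthogonal to all but at most $N$ members, itself counted among the exceptions.

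Identity (5) expresses pairwise errors as inner products. We cannot use positive definiteness directly, because the diagonal terms dominate. The next lemma shortens the vectors and almost preserves the inner products of orthogonal words.

**Lemma 4.** Fix $\mathbf z$ and $\xi\in\mathbb R$, and put $F_{\mathbf x}=\Pi(L^{1+2\mathrm j\xi})$. There are functions $\tilde F_{\mathbf x}(\mathbf y)$ with the following properties, uniformly in $\xi$.

(a) $\tilde F_{\sigma\mathbf x}(\sigma\mathbf y)=\tilde F_{\mathbf x}(\mathbf y)$ for every permutation $\sigma$ of $J$.

(b) $\mathbb E_{\mathbf z}|\tilde F_{\mathbf x}|^2\le e^{\kappa k/2}$.

(c) For orthogonal words, $\big|\mathbb E_{\mathbf z}F_{\mathbf x}\overline{F_{\mathbf x'}}-\mathbb E_{\mathbf z}\tilde F_{\mathbf x}\overline{\tilde F_{\mathbf x'}}\big|\le e^{-c_2k}$.

For a list $\mathcal L$, let $S=\sum_{m\in\mathcal L}w_m$ be its weight, and define

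$$\mathcal E_{\mathbf z}(\mathcal L)=\mathbb E_{\mathbf z}\Big(\sum_{m\in\mathcal L}\Lambda_m-\max_{m\in\mathcal L}\Lambda_m\Big),\qquad \Phi_{\mathbf z}(\mathcal L)=\sum_{m,m'\in\mathcal L}\mathbb E_{\sigma,\sigma'}\mathbb E_{\mathbf z}\min\{\Lambda_{\sigma\mathbf x_m},\Lambda_{\sigma'\mathbf x_{m'}}\}.$$

Here $\sigma,\sigma'$ are independent uniform permutations of $J$. Both quantities are zero for an empty list.

**Proposition 1.** There is $c_1\in(0,\kappa/2]$ such that every list with $S\le2\bar Se^{\kappa k/4}$ satisfies

$$\mu\,\mathcal E_{\mathbf z}(\mathcal L)\ge\Phi_{\mathbf z}(\mathcal L)-e^{-c_1k}S(S+\bar S).\tag{15}$$

Lemma 4 and Proposition 1 are proved in the appendix.

## IV. General Converse

We now compare a code with the random code obtained by sampling its words and permuting each one independently.

**Theorem 1.** In either case of Section III there is $\delta>0$, depending only on $W$ and $\mathcal K$, with the following property. Let $\mathcal P\subseteq\mathcal K$ be a nonempty set of equivalent distributions, and let $0<R_{cr}(P)-R<\delta$ for $P\in\mathcal P$. Then there is $\lambda>0$ such that, for all sufficiently small $\eta$ and all sufficiently large $n$, every admissible code satisfies

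$$\varepsilon(\mathcal C)\ge(1-e^{-\lambda n})\,\frac2\mu\,M\,p(Q_{\mathcal C}).\tag{16}$$

The argument has three steps.

1. Discard the pairs $(m,\mathbf z)$ that are atypical, have a close partner, or belong to a list of excessive weight. Their mass is an exponentially small fraction of the total.
2. Apply Proposition 1 to the remaining lists.
3. Average over all permutations and restore the discarded pairs.

*Proof.* Take $\delta$ so small that $t=(R_{cr}(P)-R)/\kappa$ meets all the smallness requirements on $t$. We may assume $\varepsilon(\mathcal C)\le Mp(Q_{\mathcal C})$, since otherwise (16) holds. Lemma 1(b) then gives

$$M\varepsilon(\mathcal C)\le\bar S^2e^{O(\eta n)}.\tag{17}$$

*Step 1.* Let $\mathcal B_0$ be the set of atypical pairs. By (13) and Hoeffding's inequality,

$$\operatorname{mass}(\mathcal B_0)\le\bar Se^{-ct^4n+O(\eta n)}.$$

By Lemma 2 and (17),

$$\operatorname{mass}(\mathcal B_1)\le\bar Se^{-c\gamma^2n+O(\eta n)}.$$

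For each $\mathbf z$, the messages outside $\mathcal B_0\cup\mathcal B_1$ form a list $\mathcal L(\mathbf z)$, of weight $S(\mathbf z)$. Put $S_1=\bar Se^{c_1k/2}$. Let $\mathcal B_2$ consist of the pairs with $m\in\mathcal L(\mathbf z)$ and $S(\mathbf z)>S_1$.

By (12), such a list can be partitioned into lists with weights in $[S_1/2,2S_1]$. For a part of weight $S$, (11) gives $\Phi_{\mathbf z}\ge S^2e^{-O(tk)}$. This dominates the error term in (15). Adding over the parts,

$$\mathcal E_{\mathbf z}(\mathcal L(\mathbf z))\ge S_1S(\mathbf z)e^{-O(tk)}.$$

Therefore $M\varepsilon(\mathcal C)\ge S_1e^{-O(tk)}\operatorname{mass}(\mathcal B_2)$. By (17), $\operatorname{mass}(\mathcal B_2)\le\bar Se^{-c_1k/4}$.

Replace these heavy lists by empty ones, and let $\mathcal B=\mathcal B_0\cup\mathcal B_1\cup\mathcal B_2$. There is $\lambda\in(0,c_1t/16)$, independent of the small parameter $\eta$, such that $\operatorname{mass}(\mathcal B)\le\bar Se^{-4\lambda n}$.

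*Step 2.* Now $S(\mathbf z)\le S_1$ for all $\mathbf z$, and $\mathbb ES(\mathbf Z)\le\bar Se^{O(tk+\eta n)}$. By (2) and (15),

$$\mu M\varepsilon(\mathcal C)\ge\mathbb E\,\Phi_{\mathbf Z}(\mathcal L(\mathbf Z))-\bar S^2e^{-4\lambda n}.\tag{18}$$

*Step 3.* We work in $L^2$ of $(\xi,\mathbf Y,\mathbf Z)$, where $\xi\sim\pi$ is independent of $(\mathbf Y,\mathbf Z)$. Put

$$G=\sum_{m\in\mathcal L(\mathbf Z)}\Lambda_m(\mathbf Y)^{1/2+\mathrm j\xi},\qquad G'=\sum_{m\notin\mathcal L(\mathbf Z)}\Lambda_m(\mathbf Y)^{1/2+\mathrm j\xi}.$$

Let $\mathsf A_J$ average over permutations of the coordinates of $\mathbf Y$ in $J$. Let $\mathsf A$ average over simultaneous permutations of all coordinates of $(\mathbf Y,\mathbf Z)$. Both are orthogonal projections. Permutations of $J$ fix $\mathbf Z$, so the range of $\mathsf A$ lies in the range of $\mathsf A_J$. By (5),

$$\mathbb E\,\Phi_{\mathbf Z}(\mathcal L(\mathbf Z))=\|\mathsf A_JG\|_2^2\ge\|\mathsf AG\|_2^2,\qquad \|\mathsf A(G+G')\|_2^2=2M^2p(Q_{\mathcal C}).$$

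We also have $|\mathsf AG'|\le H$ and $\mathbb E|\mathsf AG'|\le\operatorname{mass}(\mathcal B)$. Lemma 1(b) therefore gives

$$\|\mathsf AG'\|_2\le e^{-2\lambda n+O(\eta n)}\|\mathsf A(G+G')\|_2 .$$

The triangle inequality, (18) and Lemma 1(b) yield $\mu M\varepsilon(\mathcal C)\ge(1-e^{-\lambda n})\,2M^2p(Q_{\mathcal C})$. ∎

## V. Formulas for the optimal error probability

### A. Constant composition codes

**Theorem 2.** Let $W$ be positive and $I(P,W)>0$. There is $\delta>0$ such that the following holds at every rate $R\in(R_{cr}(P)-\delta,R_{cr}(P))$. For types $P_n\to P$, the least error probability of a code of composition $P_n$ is $\simeq Mp(U_n)$, where $U_n$ is uniform on the type class of $P_n$.

*Proof.* Every such code has $Q_{\mathcal C}=U_n$. Combine (4) with Theorem 1 for $\mathcal K=\mathcal P=\{P\}$. ∎

### B. Arbitrary codes

**Theorem 3.** Let $W$ be positive and regular. There is $\delta>0$ such that at every rate $R\in(R_{cr}-\delta,R_{cr})$,

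$$\varepsilon^*(n,M)\simeq M\,p_n^* .$$

*Proof.* The upper bound is (4). Let $R_0=\max_PR_0(P)$, and let $\mathcal P_0$ be the set of maximizers.

*The members of $\mathcal P_0$ are equivalent.* Suppose $P$ attains $E_{sp}(R_{cr})$. Every subgradient of $E_{sp}(\cdot,P)$ at $R_{cr}$ is a subgradient of $E_{sp}$, and so equals $-1$. By (8), $R_0(P)=E_{sp}(R_{cr})+R_{cr}$. For any $P'$,

$$R_0(P')\le E_{sp}(R_{cr},P')+R_{cr}\le E_{sp}(R_{cr})+R_{cr}.$$

Hence $E_{sp}(R_{cr})=R_0-R_{cr}$, and $\mathcal P_0$ is exactly the set attaining $E_{sp}(R_{cr})$. By the equality case of (8), $R_{cr}(P)=R_{cr}$ on $\mathcal P_0$.

For $P,P'\in\mathcal P_0$, let $\bar q=q_{(P+P')/2}$. The second objective in (6) is linear in the input distribution. Its values at $(P,\bar q)$ and $(P',\bar q)$ are each at least $R_0$, and their average is at most $R_0$. So $q_P=\bar q=q_{P'}$.

*Other compositions are exponentially worse.* Let $\mathcal K=\{P:R_0(P)\ge R_0/2\}$. This set is allowed because $I(P,W)\ge R_0(P)$. Let $\delta_0$ be given by Theorem 1, and let

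$$\mathcal U=\{P:R_0(P)>R_0/2,\ |R_{cr}(P)-R_{cr}|<\delta_0/2\}.$$

This is an open neighborhood of $\mathcal P_0$. By compactness there is a positive $\delta<\min\{\delta_0/2,R_{cr}\}$ such that $E_{sp}(R_{cr}-\delta,P)<R_0-R_{cr}$ for all $P\notin\mathcal U$.

Fix $R\in(R_{cr}-\delta,R_{cr})$. We claim that constant composition codes at rate $R$, with compositions tending to $P\notin\mathcal P_0$, have error exponent strictly less than $R_0-R$. There are three cases.

1. If $P\notin\mathcal U$, the claim follows from the sphere-packing bound.
2. If $P\in\mathcal U$ and $R<R_{cr}(P)$, apply Theorem 1 and Lemma 1(b) with $\mathcal P=\{P\}$, and let $\eta\to0$. The exponent is at most $R_0(P)-R<R_0-R$.
3. If $R\ge R_{cr}(P)$, convexity and (8) show that $E_{sp}(R',P)+R'$ is strictly increasing for $R'\ge R$. Thus $E_{sp}(R,P)+R<E_{sp}(R_{cr},P)+R_{cr}\le R_0$, and the sphere-packing bound applies again.

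*Conclusion.* By (4) and Lemma 1(b), optimal codes have $\varepsilon\le e^{-n(R_0-R)+o(n)}$. Take $\eta$ from Theorem 1 for $\mathcal P_0$ and $R$.

The fraction of their words with composition farther than $\eta$ from $\mathcal P_0$ is exponentially small. Otherwise, along a subsequence, there would be constant composition subcodes of size $Me^{-o(n)}$ with compositions tending to some $P\notin\mathcal P_0$. By (2), their exponent would be at least $R_0-R$, contrary to the claim.

Deleting these words leaves an admissible code $\mathcal C'$ with $M'\simeq M$ words. By (2) and Theorem 1,

$$M\varepsilon^*(n,M)\ge M'\varepsilon(\mathcal C')\ge(1-e^{-\lambda n})M'^2p_n^* .\qquad∎$$

**Corollary 1.** Under the assumptions of Theorem 3, the following statements hold.

(a) Draw the codewords pairwise independently from a prior attaining $p_n^*$. Outside an event of exponentially small probability, the resulting code has $\varepsilon(\mathcal C)\simeq\varepsilon^*(n,M)$.

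(b) For a fixed rational $W$, the number $\varepsilon^*(n,M)$ can be computed to exponentially small relative error in time polynomial in $n$.

(c) For the binary symmetric channel with crossover probability $\nu\in(0,\frac12)$, put $b=\sqrt{\nu(1-\nu)}$. Then

$$\varepsilon^*(n,M)\simeq\frac{M}{2^{n+1}}\sum_{d=0}^n\binom nd\sum_{i=0}^d\binom di\min\{\nu^i(1-\nu)^{d-i},\nu^{d-i}(1-\nu)^i\}\sim\frac{M(\frac12+b)^{n+3/2}}{(1-2\nu)\sqrt{2\pi bn}} .$$

*Proof.* (a) Apply Markov's inequality to the nonnegative variable $\varepsilon(\mathcal C)-\varepsilon^*(n,M)$.

(b) By convexity and permutation invariance, $p_n^*$ is attained by a mixture of uniform laws on type classes. This is a convex quadratic program of polynomial size, whose coefficients are sums over joint types. Such programs are solvable in polynomial time [19].

(c) By convexity and translation invariance, the uniform prior is optimal. This gives the first expression. Equivalently, $p_n^*=\Pr\{\Sigma>0\}+\frac12\Pr\{\Sigma=0\}$, where $\Sigma$ is a sum of $n$ independent steps $1,0,-1$ with probabilities $\frac\nu2,\frac12,\frac{1-\nu}2$. Tilting to a symmetric step has normalizer $\frac12+b$ and variance $b/(\frac12+b)$. The local limit theorem gives the second expression. ∎

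### C. Erasure channels

Consider the $r$-ary erasure channel with erasure probability $\nu\in(0,1)$, and put $\Gamma=\nu+(1-\nu)/r$. For uniform $P$, the channel $V_P$ erases with probability $\nu/\Gamma$. The critical rate is therefore $R_{cr}=(1-\nu/\Gamma)\log r$.

**Theorem 4.** For this channel $p_n^*=\Gamma^n/2$. There is $\delta>0$ such that at every rate $R\in(R_{cr}-\delta,R_{cr})$, for some $\lambda>0$,

$$\varepsilon^*(n,M)\ge\big(1-O(e^{-\lambda n})\big)\,M\Gamma^n/r .$$

If $r=2$, or if $r$ is a prime power and $M$ is a power of $r$, then $\varepsilon^*(n,M)\simeq M\Gamma^n/r$ at these rates.

*Proof.* The quantity $2p(Q)$ is the probability that two independent words agree on all unerased positions. Given $\ell$ such positions, this probability is at least $r^{-\ell}$, with equality for uniform $Q$. Hence $2p_n^*=\Gamma^n$.

Adding a fixed word modulo $r$ to every codeword preserves the error probability. By averaging over that word, we can arrange that all but an exponentially small fraction of the codewords have composition within $\eta$ of uniform. Delete the others and apply Theorem 1 with $\mu=r$. This proves the lower bound.

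For $r=2$ the upper bound is (4). In the other case, use a uniformly random generator matrix over $\mathbb F_r$. Let $K$ be the number of messages consistent with the output. Then $\mathbb E(K-1)=(M-1)\Gamma^n$. Since $K=1$ or $K\ge r$, the conditional error probability $(K-1)/K$ is at most $(K-1)/r$. ∎

## VI. Discussion and Further research

On the interval of Theorem 3, the gap between the two bounds of [1] is closed on the achievable side. The union bound with randomized ties and the best prior is correct up to an exponentially small relative error. The meta-converse is exponentially too small there, since $E_{sp}(R)>R_0-R$ by (8).

Theorem 4 shows how zeros in the channel can change the answer. A linear code makes $r$ messages tie at once, so that several pairwise errors cost only one decoding error. On a positive channel, the cluster estimate in the appendix shows that such coincidences are exponentially rare.

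Several questions remain open.

- The proof gives a small $\delta$, which we have not estimated. We do not know whether (1) holds throughout the interior of the straight segment on which the random coding exponent is tight.
- The argument does not apply at or above the critical rate, where collisions of many codewords matter.
- We do not know the optimal constant for other channels with zeros, such as the Z-channel or the erasure channel with six inputs.

## Appendix: Proofs

### A. Proof of Lemma 3

(a) We have $|hL'-Lh'|=|LL'\log(L/L')|\le\max\{L,L'\}\,|L-L'|$. Since $[u^2]\ge\kappa$, the left side of (14) is at least $\kappa-O(\|L-L'\|)$. For members of a list it is less than $\gamma\le\kappa/2$. This proves (a).

(b) It suffices to bound the number of members with $[u_mv]>s$, and then to apply that bound to $-v$. Fix a large integer $\ell$ and divide the real line into intervals of length $1/\ell$. Color each pair $m<m'$ of such members by the intervals containing

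$$[u_mu_{m'}],\qquad[h_mh_{m'}],\qquad[h_mL_{m'}-L_mh_{m'}].$$

If there are enough members, Ramsey's theorem gives $2\ell$ of them whose pairs all have one color.

Let $\bar u_1,\bar h_1$ be the averages over the first $\ell$ of these, and $\bar u_2,\bar h_2$ the averages over the last $\ell$. Expanding the squares shows that $\|\bar u_1-\bar u_2\|^2$ and $\|\bar h_1-\bar h_2\|^2$ are $O(1/\ell)$. Also $\|\bar u_1\|\ge s/B$, because $[\bar u_1v]>s$.

For $m$ in the first half and $m'$ in the second,

$$[u_mu_{m'}]=\|\bar u_1\|^2+O(1/\ell)\ge2\gamma-O(1/\ell),$$

$$[h_mL_{m'}-L_mh_{m'}]=[\bar h_1(1+\bar u_2)-(1+\bar u_1)\bar h_2]+O(1/\ell)=O(\ell^{-1/2}).$$

When $\ell$ is large in terms of $\gamma$, this pair is close, which is a contradiction. ∎

### B. Proof of Lemma 4

We join $F_{\mathbf x}$ analytically to a function of modulus one and truncate the Taylor series. We will choose a small constant $\theta\in(0,\frac12)$ and scales $d_0=1,d_1,\dots,d_{|\mathcal X|^2}$ with $0<d_{l+1}<d_l/2$. None of these depends on $\xi$.

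*Grouping the phases.* In the positive case put $\chi_a(y)=L_a(y)^{2\mathrm j\xi}$. In the erasure case only $a=y$ has $L_a(y)\ne0$, and we put $\chi_a(y)=L_y(y)^{2\mathrm j\xi}$ for all $a$. In both cases $L_a^{1+2\mathrm j\xi}=L_a\chi_a$.

Consider the distances between the $\chi_a$ in $\ell^2(\omega)$. Some interval $(d_{l+1},d_l]$ contains none of them. For this $l$, being within distance $d_{l+1}$ is an equivalence relation on the letters. Choose one letter in each class, and let $\psi_a$ be the phase function of the letter chosen in the class of $a$. For complex $\zeta$ define

$$f_a^\zeta=(1+\zeta u_a)\psi_a+\zeta L_a(\chi_a-\psi_a).$$

Then $|f_a^0|=1$ and $f_a^1=L_a\chi_a$.

For orthogonal words and bounded $\zeta,\zeta'$, the quantities $[u]$, $[u']$ and $[uu']$ are $O(s+t)$. Hence

$$\operatorname{Re}\big[f^\zeta\overline{f'^{\zeta'}}-1\big]=\operatorname{Re}\big[(1+\zeta u)(1+\overline{\zeta'}u')(\psi\overline{\psi'}-1)\big]+O(s+t+d_{l+1}).$$

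Positions whose two letters lie in one class contribute nothing to the bracket on the right. In the erasure case this covers all positions.

In the positive case, consider any other position. For real $\zeta,\zeta'\in[0,1]$, the first two factors are at least a positive constant, and $\operatorname{Re}(\psi\overline{\psi'}-1)=-\frac12|\psi-\psi'|^2$. The real part of the $\omega$-weighted sum at this position is therefore at most $-cd_l^2$. It remains nonpositive when $\zeta,\zeta'$ are within $b_l$ of $[0,1]$, where $b_l$ is a small constant multiple of $d_l^2$. For these $\zeta,\zeta'$, (10) gives

$$\big|\mathbb E_{\mathbf z}\Pi(f^\zeta)\overline{\Pi(f'^{\zeta'})}\big|\le e^{O(s+t+d_{l+1})k}.\tag{19}$$

*Truncation.* Put

$$\alpha=1-e^{-3/b_l},\qquad\rho_l=\frac{1+\alpha}{2\alpha}>1,\qquad\varphi(\zeta)=\frac{\log(1-\alpha\zeta)}{\log(1-\alpha)}.$$

For $|\zeta|\le\rho_l$, the number $1-\alpha\zeta$ has positive real part and modulus in $[(1-\alpha)/2,2]$. So $\varphi(\zeta)$ is within $b_l$ of $[0,1]$. Moreover $\varphi(0)=0$ and $\varphi(1)=1$. Since $\varphi$ has nonnegative Taylor coefficients, $|\varphi(\zeta)|\le|\zeta|$ for $|\zeta|\le1$.

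Expand

$$\Pi(f^{\varphi(\zeta)})=\sum_{e\ge0}F^{(e)}_{\mathbf x}\zeta^e,\qquad\text{and set}\qquad\tilde F_{\mathbf x}=\sum_{e\le\theta k}F_{\mathbf x}^{(e)}.$$

The full series at $\zeta=1$ is $F_{\mathbf x}$. Property (a) holds because all positions are treated alike.

On $|\zeta|=\theta$ we have $|f^{\varphi(\zeta)}|=1+O(\theta)$. Cauchy's estimate and (10) give

$$(\mathbb E_{\mathbf z}|\tilde F_{\mathbf x}|^2)^{1/2}\le2\,\theta^{-\theta k}\exp\{O(\theta+t)k\}.$$

Choosing $\theta$ small proves (b). This choice does not depend on the scales.

By (19) and Cauchy's estimate in both variables, orthogonal words satisfy

$$\big|\mathbb E_{\mathbf z}F^{(e)}_{\mathbf x}\overline{F^{(e')}_{\mathbf x'}}\big|\le\rho_l^{-e-e'}\exp\{O(s+t+d_{l+1})k\}.$$

Summing over $\max\{e,e'\}>\theta k$ bounds the difference in (c) by

$$2(1-1/\rho_l)^{-2}\exp\{-k(\theta\log\rho_l-O(s+t+d_{l+1}))\}.$$

The number $\rho_l$ depends only on $d_l$. Choose the scales successively so that the term $O(d_{l+1})$ is at most $\frac\theta4\log\rho_l$. For small $s$ and $t$, property (c) then holds with $c_2=\frac\theta4\min_l\log\rho_l$. ∎

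### C. Proof of Proposition 1

Call a quantity **negligible** if its absolute value is at most $e^{-ck}S(S+\bar S)$. Factors depending on $N$ are absorbed for large $n$. Let $w_{\max}\le\bar Se^{-3\kappa k/4}$ be the largest weight in the list. Let

$$\Psi=\sum\mathbb E_{\mathbf z}\min\{\Lambda_m,\Lambda_{m'}\},$$

where the sum runs over ordered orthogonal pairs in $\mathcal L$. We show that $\Psi\ge\Phi_{\mathbf z}$ and $\mu\mathcal E_{\mathbf z}\ge\Psi$, both up to negligible terms.

**1. Comparison of $\Psi$ with $\Phi_{\mathbf z}$.** Fix $\xi$ and put $\hat w_m=w_m^{1+2\mathrm j\xi}$, so that $\Lambda_m^{1/2+\mathrm j\xi}=\hat w_mF_m$. Lemmas 3(b) and 4 give

$$\sum_{\text{orthogonal}}\hat w_m\overline{\hat w_{m'}}\,\mathbb E_{\mathbf z}F_m\overline{F_{m'}}\ge\mathbb E_{\mathbf z}\Big|\sum_m\hat w_m\tilde F_m\Big|^2-e^{-c_2k}S^2-Nw_{\max}Se^{\kappa k/2}.$$

The last two terms are negligible. Averaging over permutations of $J$ is an orthogonal projection. By Lemma 4(a), the first term is therefore at least

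$$\sum_{m,m'}\hat w_m\overline{\hat w_{m'}}\;\mathbb E_{\sigma,\sigma'}\mathbb E_{\mathbf z}\tilde F_{\sigma\mathbf x_m}\overline{\tilde F_{\sigma'\mathbf x_{m'}}}.\tag{20}$$

The permuted words are typical and have unchanged weights. We have $|J|\ge cn$. A given joint type on $J$, with mutual information $\hat I$, occurs with probability at most $(n+1)^{|\mathcal X|}e^{-|J|\hat I}$. For the product of the marginal types, (9) gives $[uu']=O(t)$. By Pinsker's inequality, the permuted words are thus orthogonal except with probability $e^{-cs^2n}$.

On the exceptional event all inner products are at most $e^{O(k)}$ in modulus, and $t$ is small in terms of $s$. So by Lemma 4(c), removing the tildes changes (20) by a negligible amount. Integrating over $\xi$ with (5) proves the first comparison.

**2. A counting inequality.** A **marked triple** consists of an orthogonal pair $\{m,m'\}$ and a third member $m''$ of one of two kinds.

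- (I) $m''$ fails to be orthogonal to at least one of $m,m'$.
- (II) $m''$ is orthogonal to both, and $|[uu'u'']|\le s$.

A **cluster** is a set of $\mu+1$ pairwise orthogonal members that contains no marked triple. By Lemma 3(b) with $v=uu'$, an orthogonal pair has at most $N$ unmarked third members. It therefore lies in at most $N^{\mu-1}$ clusters.

For $A\subseteq\mathcal L$, let $n_2$, $n_3$ and $n_*$ count the unordered orthogonal pairs, the marked triples and the clusters in $A$. Then

$$(|A|-1)^+\ge\frac2\mu\Big(n_2-(N+2)^2(n_3+n_*)\Big).\tag{21}$$

If $|A|\le\mu$, this follows from $n_2\le\binom{|A|}2$. If $|A|>N+2$, then $n_3\ge n_2$. In the remaining case $n_2\le(N+2)^2$, so we only need to consider $n_2>0=n_3$. Then all pairs in $A$ are orthogonal, and $A$ contains a cluster.

Let $A_\tau=\{m\in\mathcal L:\Lambda_m(\mathbf Y)>\tau\}$, so that

$$\mathcal E_{\mathbf z}=\mathbb E_{\mathbf z}\int_0^\infty(|A_\tau|-1)^+d\tau .$$

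Apply (21) for $\tau>\tau_0=\bar S^2e^{\kappa k}$. The expected integral of $2n_2$ over all $\tau>0$ is $\Psi$. It remains to show that four contributions are negligible: pairs at levels below $\tau_0$, the two kinds of marked triples, and clusters.

We will use the following consequence of (10) for orthogonal pairs:

$$\mathbb E_{\mathbf z}\min\{\Lambda,\Lambda'\}\le\mathbb E_{\mathbf z}\sqrt{\Lambda\Lambda'}\le ww'e^{O(s+t)k}.\tag{22}$$

**3. Levels below $\tau_0$.** An orthogonal pair contributes $\mathbb E_{\mathbf z}\min\{\Lambda,\Lambda',\tau_0\}$. By Lemma 3(b) and (22), the pairs with $|[hu']|>s$ or $|[h'u]|>s$ contribute at most $2Nw_{\max}Se^{O(s+t)k}$ in total. This is negligible.

For the other pairs, take a small $\vartheta>0$ and use

$$\min\{\Lambda,\Lambda',\tau_0\}\le\tau_0^\vartheta(\Lambda\Lambda')^{(1-\vartheta)/2},\qquad(LL')^{1-\vartheta}=LL'-\vartheta(hL'+Lh')+O(\vartheta^2).$$

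By (10), the contribution of such a pair is at most

$$ww'\Big(\frac{\tau_0}{ww'}\Big)^{\vartheta}\exp\{k(-\vartheta[h+h']+O(s+t+\vartheta^2))\}.$$

By (12), this equals $ww'\exp\{k(-\vartheta\kappa+O(s+t+\vartheta^2))\}$. Fix $\vartheta$ as a small constant before choosing $s$. The sum over these pairs is then negligible.

**4. Triples of kind (I).** Name the members so that $m'$ and $m''$ are not orthogonal, and put $v=\sqrt{L'L''}$. By Lemma 3(a),

$$[v-1]=\tfrac12[u'+u'']-\tfrac12\big[(\sqrt{L'}-\sqrt{L''})^2\big]\le-c .$$

If $|[uv]|\le s$, then $[Lv-1]\le-c$ with a smaller constant. In that case

$$\mathbb E_{\mathbf z}\min\{\Lambda,\Lambda',\Lambda''\}\le\mathbb E_{\mathbf z}\sqrt\Lambda\,(\Lambda'\Lambda'')^{1/4}\le w(w'+w'')e^{-ck}.$$

Each member has at most $N$ non-orthogonal partners, so these terms sum to at most $2NS^2e^{-ck}$.

For given $m',m''$, at most $N$ members $m$ have $|[uv]|>s$. By (22), these triples contribute at most $N^2w_{\max}Se^{O(s+t)k}$. Both sums are negligible.

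**5. Triples of kind (II).** Here $[LL'L''-1]=O(s+t)$. Also

$$(\min\{\Lambda,\Lambda',\Lambda''\}-\tau_0)^+\le\tau_0^{-1/2}\sqrt{\Lambda\Lambda'\Lambda''}.$$

The total contribution is at most $S^3\tau_0^{-1/2}e^{O(s+t)k}$. This is negligible because $S\tau_0^{-1/2}\le2e^{-\kappa k/4}$.

**6. Clusters.** For a cluster, let $g$ and $\bar g$ be the geometric and arithmetic means of the functions $L_mL_{m'}$ over its pairs. Then $g\le\bar g$, and orthogonality gives $[\bar g-1]=O(s+t)$.

Consider a position $i$ at which the functions $L_m(i,\cdot)$ are not all equal. We claim that $g(i,y)<\bar g(i,y)$ for some $y$.

- In the positive case, three positive numbers with equal pairwise products are equal. So the claim holds at any $y$ where the functions differ.
- In the erasure case, two of the $r+1$ letters equal some $y$, and another letter differs from $y$. Then $g(i,y)=0<\bar g(i,y)$.

The products $\omega L_aL_b$ do not depend on $q$, and there are finitely many tuples of letters. Hence $\sum_y\omega(y)(\bar g-g)(i,y)\ge c$ at every such position. By Lemma 3(a) there are at least $cn$ such positions. It follows that $[g-1]\le-c$.

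The minimum of the $\Lambda_m$ over the cluster is at most the geometric mean of $\sqrt{\Lambda_m\Lambda_{m'}}$ over its pairs. By (10), its expectation is at most $e^{-ck}\sum_{\text{pairs}}w_mw_{m'}$. Each pair lies in at most $N^{\mu-1}$ clusters, so the total is at most $N^{\mu-1}S^2e^{-ck}$. This is negligible, and (15) follows. ∎
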